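# Domain Adaptation: Unlabeled Regions and the Limits of Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour, Mohri and Rostamizadeh (2009) observed that no reweighting of a source sample can bring its discrepancy below $u$, the largest target mass of a disagreement region containing no source point. They also showed that this value is attained in dimension one. Up to a factor of two, $u$ is the best error achievable in realizable adaptation. We ask for which hypothesis sets a small $u$ guarantees that the discrepancy can be made small, and we answer the question for the 0-1 loss and every hypothesis set of finite VC-dimension.

There are only two behaviors, and a condition on pairs of regions decides between them. Either the minimal discrepancy can be at least $1/2$ while $u$ is arbitrarily small, or it is always $O(u^{1/(4d^2)})$, where $d$ is the VC-dimension of the regions. The proof rests on a compression lemma obtained from Brouwer's fixed-point theorem. For intersections of $\ell$ half-spaces in $\mathbb R^N$, $N\ge2$, we locate the transition exactly: the worst-case minimal discrepancy is $1$ when $\ell\le N$ and $\Theta(u^{1/N})$ when $\ell\ge N+1$. We also give a hypothesis set of VC-dimension two for which no family of test regions of finite VC-dimension can play the role of the unlabeled regions.

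## 1 Introduction

In domain adaptation, a learner receives labeled points from a source distribution and must predict on a different target distribution, from which it has only unlabeled points. Guarantees for this problem are commonly stated in terms of the $d_A$ distance (Ben-David et al., 2007) or its extension to general losses, the discrepancy (Mansour et al., 2009). They suggest an algorithm: reweight the source points so as to minimize the discrepancy to the target sample, then train on the weighted points.

This approach has since been extended in several directions (Cortes & Mohri, 2014; Cortes et al., 2019; Awasthi et al., 2023), and an analogous method has been studied for the Wasserstein distance (Reygner & Touboul, 2020). Without some control of the distance between the domains, adaptation can be impossible (Ben-David et al., 2010). On the other hand, the discrepancy can be large in problems where adaptation is easy (Hanneke & Kpotufe, 2019; Zhang et al., 2020). These results do not say for which hypothesis sets reweighting removes that defect.

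Mansour et al. (2009) settled one case. Call a region on which two hypotheses disagree *unlabeled* if it contains no source point, and let $u$ be the largest target mass of such a region. They noted that $u$ is a lower bound on the minimal discrepancy $D$, and proved that $D=u$ for half-lines. Since $u$ also measures the true difficulty of realizable adaptation, reweighting loses nothing on the line. This raises the question that we study:

*For which hypothesis sets can the discrepancy be made small whenever adaptation is possible?*

In combinatorial terms, we ask for which set systems every sufficiently fine $\epsilon$-net can be weighted into a good approximation. We are not aware of an earlier treatment of this question.

We give a characterization. A hypothesis set of finite VC-dimension has this property exactly when the intersection of any two regions, or complements of regions, is a union of boundedly many regions. In that case $D$ is bounded by a power of $u$ whose exponent depends only on the VC-dimension. In particular, the weak guarantee that $D<1/2$ for all sufficiently small $u$ already implies a polynomial bound. We then determine the exact order of the gap for polyhedra, boxes and decision trees.

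The main step shows that the condition on *pairs* yields, for *any number* of regions, a cover by uncut cells each determined by fewer than $4d^2$ of them. Decompositions of this kind are classical for hyperplanes (Clarkson, 1987; Chazelle & Friedman, 1990). They also exist in the distal structures of model theory (Chernikov & Simon, 2015; Chernikov et al., 2020), under an assumption on an entire first-order theory. General methods for extracting short descriptions from a VC bound, such as those of Chernikov and Simon (2015) and Moran and Yehudayoff (2016), pass through the dual VC-dimension, which can be exponential in $d$. A fixed-point argument lets us avoid that loss in the exponent.

Section 2 fixes the notation and states the known results that we use. Section 3 relates unlabeled regions to learning and to a transport problem. Section 4 proves the characterization. Section 5 treats specific hypothesis sets, and Section 6 discusses algorithms.

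## 2 Preliminaries

### 2.1 Learning Set-Up

Let $H$ be a set of at least two functions from $X$ to $\{0,1\}$, identified with subsets of $X$. A *region* is a member of
$$A=H\Delta H=\{h\Delta h' : h,h'\in H\}.$$
We write $A^\pm$ for the family of regions and their complements. Note that $\emptyset\in A$ and $X\in A^\pm$. Throughout, $d\ge1$ is the VC-dimension of $A$ and is assumed finite. Sauer's lemma gives $d\le10\,\mathrm{VC}(H)$.

A set *separates* two points if it contains exactly one of them. It *cuts* a set $c$ if it separates two points of $c$.

An *instance* consists of a finite non-empty set $S\subseteq X$ of source points and a finitely supported target distribution $\widehat P$. We allow real weights for convenience; all quantities below are continuous in the weights. The target error of $h$ for a labeling function $f$ is $\mathcal L_{\widehat P}(h,f)=\widehat P(h\Delta f)$. For the 0-1 loss, the discrepancy is
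$$\mathrm{disc}(\widehat P,\widehat Q')=\max_{a\in A}|\widehat P(a)-\widehat Q'(a)|.$$
We compare the two quantities
$$D=\min_{\widehat Q'}\mathrm{disc}(\widehat P,\widehat Q'),\qquad u=\max\{\widehat P(a): a\in A,\ a\cap S=\emptyset\},$$
where $\widehat Q'$ ranges over the distributions on $S$. Clearly $u\le D$.

### 2.2 Nets and Cuttings

We use the following standard facts about a family of sets of VC-dimension $v$.

- It has at most $(n+1)^v$ traces on $n$ points (Sauer, 1972).
- Empirical frequencies converge to probabilities uniformly over it (Vapnik & Chervonenkis, 1971).
- For every distribution and every $\delta\in(0,1)$, some set of $O((v+1)\delta^{-1}\log(2/\delta))$ points drawn from the distribution meets all members of mass at least $\delta$. This is the $\epsilon$-net theorem (Haussler & Welzl, 1987).
- The dual family, in which points and sets exchange roles, has VC-dimension less than $2^{v+1}$ (Assouad, 1983).

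Section 5 also uses the cutting theorem in its standard weighted form (Chazelle & Friedman, 1990; Matoušek, 1991). A *generalized simplex* is a full-dimensional intersection of at most $N+1$ closed half-spaces of $\mathbb R^N$.

**Theorem 1 (Cuttings).** *Given finitely many weighted hyperplanes and $\rho\ge1$, the space $\mathbb R^N$ can be covered by $O_N(\rho^N)$ generalized simplices such that the hyperplanes meeting the interior of any one of them carry at most a fraction $1/\rho$ of the total weight.*

## 3 Unlabeled Regions and Transport

We first recall why $u$ measures the difficulty of adaptation.

**Proposition 1.** *If $f\in H$, then every $h\in H$ that agrees with $f$ on $S$ satisfies $\mathcal L_{\widehat P}(h,f)\le u$. Conversely, for every learner that sees $\widehat P$, $S$ and the labels on $S$, there is an $f\in H$ on which its expected target error is at least $u/2$.*

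**Proof.** In the first case, $h\Delta f$ is an unlabeled region. For the second, let $f\Delta f'$ be an unlabeled region of mass $u$. The learner receives the same data under $f$ and $f'$, and the two errors of any prediction add up to at least $u$. ∎

In the same situation, the discrepancy bound applied to the best reweighting guarantees an error of at most $D$. The following function records how far apart the two guarantees can be.

**Definition 1 (Gap Function).** *For $\delta\in(0,1]$, let $\Gamma_H(\delta)$ be the supremum of $D$ over all instances with $u\le\delta$.*

For half-lines, $\Gamma_H(\delta)=\delta$, and the optimal weights are found by moving the mass of each target point to a source point. Our upper bounds use weights of the same form.

**Definition 2 (Transport Cost).** *A transport rule $\pi$ assigns to each target point $x$ a distribution $\pi_x$ on $S$. Its cost is*
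$$\max_{a\in A}\ \Pr_{x\sim\widehat P,\ s\sim\pi_x}[a\text{ separates }x\text{ and }s].$$
*We denote by $W$ the least cost of a transport rule.*

The discrepancy of the weights $\widehat Q'=\sum_x\widehat P(x)\pi_x$ is at most the cost of $\pi$. Hence
$$u\le D\le W.$$

Let $X_0=S\cup\operatorname{supp}\widehat P$. For a distribution $\lambda$ on the traces of regions on $X_0$, define
$$d_\lambda(x,y)=\Pr_{a\sim\lambda}[a\text{ separates }x\text{ and }y].$$
This is the crossing distance used to construct spanning trees of low crossing number (Chazelle & Welzl, 1989). The next lemma adapts that idea.

**Lemma 1.** *Let $p>1$. Suppose that for every $\lambda$ and every $\epsilon\in(0,1)$, the set $X_0$ is covered by at most $C\epsilon^{-p}$ regions whose traces have $d_\lambda$-diameter at most $\epsilon$. Then*
$$W\le\frac{p}{p-1}(Cu)^{1/p}.$$

**Proof.** The probability of separation is bilinear in $\pi$ and $\lambda$, so the minimax theorem gives
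$$W=\max_\lambda\ \mathbb E_{x\sim\widehat P}\Big[\min_{s\in S}d_\lambda(x,s)\Big].$$
Fix $\lambda$ and $\epsilon$, and take a cover as in the statement. If $\min_s d_\lambda(x,s)>\epsilon$, then any member of the cover containing $x$ is unlabeled. Such points therefore have total mass at most $Cu\epsilon^{-p}$. It follows that
$$W\le\int_0^1\min\{1,Cu\epsilon^{-p}\}\,d\epsilon\le\frac p{p-1}(Cu)^{1/p}.\qquad∎$$

## 4 Minimal Discrepancy: General Bounds

This section shows that the behavior of $\Gamma_H$ near zero is governed by the following property.

**Definition 3 (Decomposability).** *$H$ is $K$-decomposable if, for every finite $X_0\subseteq X$ and all $a,b\in A^\pm$, the set $a\cap b\cap X_0$ is a union of at most $K$ sets of the form $c\cap X_0$ with $c\in A$. It is decomposable if this holds for some finite $K$.*

For half-lines, the regions are intervals and their complements, and $K=2$.

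**Theorem 2 (Dichotomy).** *Let $H\Delta H$ have finite VC-dimension $d$.*

1. *If $H$ is $K$-decomposable, then every instance satisfies*
$$u\le D\le W\le C\,u^{1/(4d^2)},$$
*where $C$ depends only on $d$ and $K$.*
2. *If $H$ is not decomposable, then for every $\delta>0$ there is an instance with $u\le\delta$ and $D\ge1/2$.*

The bound does not depend on the sample sizes and makes no assumption on how the samples were drawn.

The proof uses nothing about $A$ beyond $\emptyset\in A$ and $1\le d<\infty$, so the theorem holds for general set systems. In particular, it can be applied with $A^\pm$ in place of $A$. Then $u$ becomes $\max_a\min_{\widehat Q'}|\widehat P(a)-\widehat Q'(a)|$, and the theorem compares the max-min and min-max values of the game considered by Mansour et al. (2009).

Iterating Definition 3 covers an intersection of $k$ regions by $K^k$ regions, whereas Lemma 1 requires polynomial growth. The next two subsections supply it.

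### 4.1 A Compression Lemma

From now on, let $r=2d(2d-1)$.

**Lemma 2.** *Let $Y$ be a finite set, and let $\phi$ map subsets of $Y$ to subsets of $Y$. Assume that*

1. *$\phi(T)\cap T=\emptyset$ for all $T$;*
2. *$\phi(T')\subseteq\phi(T)$ whenever $T\subseteq T'$;*
3. *the family $\{\phi(T):T\subseteq Y\}$ has VC-dimension at most $d$.*

*Then $\phi(T)=\emptyset$ for some $T$ with $|T|\le r$.*

The first two steps of the proof adapt standard arguments for intersection-closed classes (Helmbold et al., 1990; Haussler et al., 1994). The third step replaces closure under intersection.

**Proof.** *Step 1.* For any sets $T_1,\dots,T_j\subseteq Y$ and points $y_1,\dots,y_j\in Y$, at most $d$ indices $i$ satisfy
$$y_i\in\phi\Big(\bigcup_{l\ne i}T_l\Big)\setminus\phi(T_i).\tag{1}$$
Indeed, let $I$ be the set of these indices. For $J\subseteq I$ and $i\in I$, property 2 shows that $y_i\in\phi(\bigcup_{l\in J}T_l)$ if and only if $i\notin J$. The points $y_i$, $i\in I$, are thus distinct and shattered, so $|I|\le d$.

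*Step 2.* Let $t=2d-1$, and draw $z_1,\dots,z_{t+1}$ independently from any distribution $\mu$ on $Y$. Apply Step 1 with $T_i=\{z_i\}$ and $y_i=z_i$. By property 1, at most $d$ indices satisfy $z_i\in\phi(\{z_l:l\ne i\})$. By symmetry,
$$\Pr\big[z_{t+1}\in\phi(\{z_1,\dots,z_t\})\big]\le\frac d{t+1}=\frac12.\tag{2}$$

*Step 3.* Suppose that the conclusion fails, and choose a point $y(T)\in\phi(T)$ for each $T$ with $|T|\le r$. For a distribution $\mu$ on $Y$, let $F(\mu)$ be the law of $y(\{z_1,\dots,z_r\})$, where the $z_i$ are drawn independently from $\mu$. The coordinates of $F(\mu)$ are polynomials in those of $\mu$, so $F$ is a continuous map of a simplex into itself. By Brouwer's theorem, there is a $\mu$ with $F(\mu)=\mu$.

Draw $2d+1$ independent sets $T_1,\dots,T_{2d+1}$, each formed by $t$ independent draws from this $\mu$, and put
$$y_i=y\Big(\bigcup_{l\ne i}T_l\Big).$$
The union is formed by exactly $2dt=r$ draws, so $y_i$ has law $\mu$. It is also independent of $T_i$. By (2), $y_i\notin\phi(T_i)$ with probability at least $1/2$, while $y_i\in\phi(\bigcup_{l\ne i}T_l)$ always holds. The expected number of indices satisfying (1) is therefore at least $(2d+1)/2>d$. This contradicts Step 1. ∎

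### 4.2 Cell Decompositions

In this subsection, $H$ is $K$-decomposable, $X_0\subseteq X$ is finite, and all sets are identified with their traces on $X_0$.

**Theorem 3.** *There is a constant $M=M(d,K)$, and for each set $T$ of at most $r$ regions a family $\mathcal C(T)$ of at most $M$ regions, with the following property. For every family $B$ of regions and every $x\in X_0$, there are $T\subseteq B$ with $|T|\le r$ and $c\in\mathcal C(T)$ such that $x\in c$ and no member of $B$ cuts $c$.*

**Proof.** By induction, an intersection of $j\ge1$ members of $A^\pm$ is a union of at most $K^j$ regions. For every set $E\subseteq X_0$ that is a union of regions, fix a shortest list of regions with union $E$. For $x\in E$, let $c(E,x)$ be the first region of the list that contains $x$.

For a region $b$, let $b^x$ be whichever of $b$ and its complement contains $x$. Define a region $c_x(T)\ni x$ for every set $T$ of regions, by recursion on $|T|$:
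$$c_x(\emptyset)=c(X_0,x),\qquad c_x(T)=c\Big(\bigcap_{b\in T}\big(b^x\cap c_x(T\setminus\{b\})\big),\ x\Big).\tag{3}$$
By construction, $c_x(T)\subseteq b^x$ for all $b\in T$, and $c_x(T')\subseteq c_x(T)$ whenever $T\subseteq T'$.

Let $M_0=K$ and $M_s=(2K^2M_{s-1})^s$. We claim that, for a fixed $T$ of size $s$, the region $c_x(T)$ takes at most $M_s$ values as $x$ varies. This is clear for $s=0$. For $s\ge1$, the intersection in (3) takes at most $(2M_{s-1})^s$ values by induction, and each value has a list of length at most $K^{2s}$. This proves the claim. Put
$$\mathcal C(T)=\{c_x(T):x\in X_0\},\qquad M=M_r.$$

Now fix $B$ and $x$. Let $Y$ be the set of points of $X_0$ that some member of $B$ separates from $x$, and choose such a member $b(y)$ for each $y\in Y$. For $Z\subseteq Y$, define
$$\phi(Z)=Y\cap c_x(\{b(y):y\in Z\}).$$
If $y\in Z$, then $\phi(Z)\subseteq b(y)^x$, which excludes $y$. The map $\phi$ reverses inclusions, and its values are traces of regions on $Y$. Lemma 2 therefore gives a set $Z$ with $|Z|\le r$ and $\phi(Z)=\emptyset$.

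Take $T=\{b(y):y\in Z\}$. No member of $B$ separates a point of $c_x(T)$ from $x$, so no member of $B$ cuts $c_x(T)$. ∎

The passage from such a decomposition to a cutting is the random sampling argument of Clarkson (1987); see also Chernikov et al. (2020).

**Corollary 1.** *For every distribution $\lambda$ on regions and every $\epsilon\in(0,1)$, the set $X_0$ is covered by at most $C\epsilon^{-(r+1)}$ regions, each of which is cut by $b\sim\lambda$ with probability at most $\epsilon$. The constant $C$ depends only on $d$ and $K$.*

**Proof.** Draw $b_1,\dots,b_k$ independently from $\lambda$. Call a region a *candidate* if it belongs to $\mathcal C(\{b_i:i\in I\})$ for an index set $I$ of size at most $r$. There are at most $M(k+1)^r$ candidates, and those associated with $I$ depend only on $(b_i)_{i\in I}$.

A candidate that is cut with probability more than $\epsilon$ remains uncut by the other draws with probability at most $e^{-\epsilon(k-r)}$. For $k=\lceil C_1\epsilon^{-1}\log(2/\epsilon)\rceil$, with $C_1=C_1(d,K)$ large enough,
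$$M(k+1)^re^{-\epsilon(k-r)}<1.$$
Thus, for some outcome, every candidate cut by none of $b_1,\dots,b_k$ is cut with $\lambda$-probability at most $\epsilon$. These candidates cover $X_0$ by Theorem 3, and their number is at most $M(k+1)^r\le C\epsilon^{-(r+1)}$. ∎

### 4.3 Proof of Theorem 2

*Part 1.* A set that is cut with $\lambda$-probability at most $\epsilon$ has $d_\lambda$-diameter at most $\epsilon$. Corollary 1 and Lemma 1 give $W\le Cu^{1/(r+1)}$. The claim follows because $r+1\le4d^2$ and $u\le1$.

*Part 2.* Suppose that, for some $\delta\in(0,1)$, every instance with $D\ge1/2$ has $u>\delta$. We show that $H$ is decomposable. Fix a finite $X_0$ and $a,b\in A^\pm$, and let $E=a\cap b\cap X_0$. We may assume $E\ne\emptyset$.

Assume first that $E\ne X_0$. Take $S=X_0\setminus E$, and let $\widehat P$ be any distribution on $E$. Every distribution $\widehat Q'$ on $S$ satisfies
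$$\widehat Q'(a)+\widehat Q'(b)\le1,\qquad\text{whereas}\qquad\widehat P(a)=\widehat P(b)=1.$$
A set and its complement have the same discrepancy, so $D\ge1/2$. Hence some region whose trace lies inside $E$ has $\widehat P$-mass more than $\delta$.

This holds for every $\widehat P$ on $E$. By the minimax theorem, there is a distribution on the traces inside $E$ that covers each point of $E$ with probability at least $\delta$. The $\epsilon$-net theorem, applied to the dual family, selects
$$K_0=O\big(2^d\delta^{-1}\log(2/\delta)\big)$$
of these traces whose union is $E$.

It remains to cover $X_0$ itself. Let $a_0$ be a non-empty region. If $a_0=X$, one region suffices. Otherwise, enlarge $X_0$ so that it meets both $a_0$ and its complement. The preceding case applies to each of the two parts, and the resulting cover restricts to the original $X_0$. Thus $H$ is $2K_0$-decomposable. ∎

## 5 Bounds for Specific Hypothesis Sets

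### 5.1 Polyhedra, Boxes and Decision Trees

Let $H_{N,\ell}$ consist of the empty set and all intersections of at most $\ell$ closed half-spaces of $\mathbb R^N$.

**Theorem 4.** *Let $N\ge2$.*

1. *If $H=H_{N,\ell}$ with $1\le\ell\le N$, then $\Gamma_H(\delta)=1$ for every $\delta\in(0,1]$.*
2. *If $H\supseteq H_{N,N+1}$ and every hypothesis is a Boolean combination of at most $\ell$ half-spaces, then $\Gamma_H(\delta)=\Theta(\delta^{1/N})$, with constants depending only on $N$ and $\ell$.*
3. *The conclusion of part 2 also holds if $H$ contains the empty set and all closed axis-parallel boxes, and every hypothesis is a Boolean combination of at most $\ell$ axis-parallel half-spaces.*

**Proof.** *Part 1.* Fix $R>1$. Let $P$ be uniform on the open unit ball, and let $Q$ be uniform on the shell $R<\|x\|<R+1$. We first claim that
$$Q(h\Delta h')=0\ \Longrightarrow\ P(h\Delta h')=0\qquad\text{for all }h,h'\in H.\tag{4}$$
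We use the fact that a non-empty intersection of at most $j$ half-spaces in dimension $j\ge1$ is unbounded.

Suppose that $Q(h\Delta h')=0<P(h\Delta h')$. The interior of one of the two polyhedra meets the unit ball. This interior is convex and unbounded, so it also meets the shell. Since $h$ and $h'$ agree almost everywhere on the shell, they have a common interior point $z$ there.

After exchanging $h$ and $h'$ if necessary, there is a point $x$ of the unit ball that is interior to $h$ and outside $h'$. The segment from $z$ to $x$ meets a facet $F$ of $h'$ at some point $w$. By convexity, $w$ is interior to $h$ and $\|w\|<R+1$.

The facet $F$ is defined within its hyperplane by at most $N-1$ inequalities, so it is unbounded. Its relative interior therefore contains a point $v$ of the shell. Near $v$, the set $h'$ coincides with a half-space $G$ whose boundary contains $F$. The closed convex set $h$ agrees with $G$ almost everywhere near $v$, which forces $h\subseteq G$. But $w$ lies on the boundary of $G$ and is interior to $h$, a contradiction. This proves (4).

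Within the ball of radius $R+1$, every half-space and both constant functions are represented, up to null sets, by sets $\{x:\theta\cdot x\ge t\}$ with $\|\theta\|=1$ and $|t|\le R+1$. The regions are thus parametrized by a compact set, on which $P(a)$ and $Q(a)$ are continuous. By (4), there is an $\eta>0$ such that $P(a)\ge\delta/2$ implies $Q(a)\ge\eta$.

Choose a finite subset $S$ of the shell that meets every region with $Q(a)\ge\eta$. Choose an empirical distribution $\widehat P$ on the unit ball that is within $\delta/2$ of $P$ on all regions. Then $u\le\delta$.

To bound $D$, consider the slabs $a_\theta=\{x:-1\le\theta\cdot x<1\}$, which are regions with $\widehat P(a_\theta)=1$. If $\theta$ is uniform on the unit sphere, each point of $S$ lies in $a_\theta$ with probability at most $p_R=\Pr[|\theta_1|\le1/R]$. Thus, for every $\widehat Q'$ on $S$, some slab has $\widehat Q'(a_\theta)\le p_R$, and so $D\ge1-p_R$. Since $p_R\to0$ as $R\to\infty$, we obtain $\Gamma_H(\delta)=1$.

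*Parts 2 and 3, upper bound.* Fix a finite $X_0$ and a distribution $\lambda$. Each region is a Boolean combination of at most $2\ell$ half-spaces. Translate them slightly, without changing their traces, so that their boundaries avoid $X_0$. Give each bounding hyperplane the $\lambda$-weight of its region. The total weight is at most $2\ell$.

For part 2, apply Theorem 1 with $\rho=2\ell/\epsilon$. The resulting simplices are regions, since they belong to $H$ and $\emptyset\in H$. If a region separates two points of $X_0$ in one simplex, then one of its hyperplanes separates them strictly, and so meets the interior of that simplex. The trace of each simplex therefore has $d_\lambda$-diameter at most $\epsilon$.

For part 3, split each coordinate axis at weighted quantiles into $O(1/\epsilon)$ closed intervals, each containing hyperplanes of total weight at most $\epsilon/N$ in its interior. Their products, restricted to a box containing $X_0$, are $O(\epsilon^{-N})$ boxes with the same property.

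In both cases, Lemma 1 with $p=N$ gives $D\le W=O(u^{1/N})$.

*Parts 2 and 3, lower bound.* Let $k\ge2$, and let $\widehat P$ be uniform on the grid $\{1,\dots,k\}^N$. Call the hyperplanes $x_j=i+1/2$, for $1\le j\le N$ and $1\le i<k$, *walls*. For every pair of distinct grid points, place in $S$ a point at which the segment joining them meets a wall.

A convex set missing $S$ contains at most one grid point. Every region is a union of at most $4^\ell$ convex sets, so $u\le4^\ell k^{-N}$.

Every distribution on $S$ gives mass at least $1/(Nk)$ to some wall. That wall, or a large flat box inside it, is a region of $\widehat P$-mass zero. Hence $D\ge1/(Nk)$. Taking $k=\lceil(4^\ell/\delta)^{1/N}\rceil$ completes the proof. ∎

Part 1 with $\ell=1$ shows that the one-dimensional theorem has no analogue for linear classifiers in the plane. Every consistent classifier can be nearly perfect on the target while every reweighting has discrepancy close to one.

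Part 2 covers threshold networks with one hidden layer of $\ell\ge N+1$ units. Part 3 covers axis-parallel decision trees with at most $\ell$ splits, for $\ell\ge2N$. For boxes, $d\le20N$, so the exponent in Theorem 2 cannot in general be larger than $20/d$.

### 5.2 Larger Families of Test Regions

The upper bound in part 2 of Theorem 4 uses only unlabeled simplices. It therefore gives a substitute for Theorem 2 for half-spaces: if $S$ meets every generalized simplex of target mass more than $\delta$, then $D=O(\delta^{1/N})$. This special case is close to the partition theorem of Matoušek (1992).

One might expect that every hypothesis set can be treated in this way, using a larger family of test regions whose VC-dimension is still finite. The next result rules this out. It uses point-line incidences over finite fields, which Chernikov and Starchenko (2018) used as an obstruction to distality.

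**Theorem 5.** *Let $X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$. Let $H$ consist of the empty set and all affine lines, so that $\mathrm{VC}(H)=2$. For every family $\mathcal B$ of subsets of $X$ with finite VC-dimension $v$ and every $\delta>0$, there is an instance with $D\ge1/(v+1)$ in which $S$ meets every member of $\mathcal B$ of target mass more than $\delta$.*

**Proof.** Put $k=v+1$ and let $q\ge2k$. Given $k$ lines of $\mathbb F_q^2$, let $S$ be their union, and let $\widehat P$ be uniform on the rest of that plane. Every distribution on $S$ gives mass at least $1/k$ to one of the lines, so $D\ge1/k$.

Suppose that the theorem fails for $\mathcal B$ and $\delta$. Then, for every $k$-tuple of lines, we can fix a member of $\mathcal B$ that misses these lines and contains at least $\delta q^2/2$ points of the plane.

A uniformly random line contains a given point with probability $1/q$, and two given distinct points with probability $1/(q^2+q)\le1/q^2$. Its intersection with a fixed set of density $\rho$ therefore has mean size $\rho q$ and variance at most $\rho q$. If $\rho\ge\delta/2$, Chebyshev's inequality shows that this size is less than $\delta q/4$ with probability at most $8/(\delta q)$.

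Fix a large integer $m$ and draw $m$ lines independently. For each $k$-element set $I\subseteq\{1,\dots,m\}$, let $a_I\in\mathcal B$ be the set fixed for the lines indexed by $I$. It is independent of the other lines. If $q>8m^{k+1}/\delta$, there is thus an outcome in which $a_I$ contains at least a fraction $\delta/4$ of line $i$, for all $I$ and all $i\notin I$.

Now draw $s=\lceil4\delta^{-1}(k+1)\ln m\rceil+1$ independent uniform points on each line. Since $m^{k+1}e^{-\delta s/4}<1$, there is an outcome in which $a_I$ contains a point drawn on line $i$ whenever $i\notin I$. It contains no such point when $i\in I$. The sets $a_I$ thus have distinct traces on at most $ms$ points, and Sauer's lemma gives
$$\binom mk\le(ms+1)^{k-1}.$$
As $s=O(\log m)$, this is false for large $m$. ∎

## 6 Reweighting Algorithms

The linear program of Mansour et al. (2009) computes $D$, so all of our upper bounds apply to its output. An optimal transport rule is given by a similar program:
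$$\begin{aligned}
\min_{\pi,\,w}\quad&w\\
\text{subject to}\quad&\sum_{x,s}\widehat P(x)\,\pi_x(s)\,|1_a(x)-1_a(s)|\le w\quad\text{for all }a\in A,\\
&\pi_x(s)\ge0,\qquad\sum_{s\in S}\pi_x(s)=1.
\end{aligned}$$
One constraint per trace suffices, and there are at most $(|X_0|+1)^{2\mathrm{VC}(H)}$ traces. The resulting weights also handle labeling functions outside $H$.

**Corollary 2.** *Assume that $H$ is decomposable and contains the empty set. Let $f$ be any Boolean combination of $j$ members of $H$. Let $\widehat Q'$ be induced by an optimal transport rule, and let $h$ minimize $\mathcal L_{\widehat Q'}(\cdot,f)$ over $H$. Then, with $C$ as in Theorem 2,*
$$\mathcal L_{\widehat P}(h,f)\le\min_{h'\in H}\mathcal L_{\widehat P}(h',f)+2(j+1)\,C\,u^{1/(4d^2)}.$$

**Proof.** Every hypothesis is a region, because $\emptyset\in H$. For any $h'\in H$, the set $h'\Delta f$ separates two points only if $h'$ or one of the $j$ hypotheses defining $f$ does. Hence
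$$|\mathcal L_{\widehat P}(h',f)-\mathcal L_{\widehat Q'}(h',f)|\le(j+1)W.$$
Apply this to $h$ and to a minimizer of the target error, and use Theorem 2. ∎

Thus, for such hypothesis sets, a source sample that suffices for realizable adaptation also suffices for competing with the best target hypothesis under these misspecified labelings.

The one-dimensional algorithm has a further property: the destination of a target point does not depend on the other target points. This property is lost in the plane, even for decomposable hypothesis sets.

**Proposition 2.** *Let $H$ consist of the empty set and the closed axis-parallel boxes of $\mathbb R^2$. For every $k$, there is a set $S$ of $2k^2$ points with the following property. For every rule $x\mapsto\pi_x$ fixed in advance, there is a target $\widehat P$ with $W\le4/k$ on which that rule produces discrepancy at least $1/2$.*

**Proof.** Let $S$ consist of the points $(i+\frac12,j)$ and $(i,j+\frac12)$ for $1\le i,j\le k$. Consider the $2k$ targets that are uniform on a row or on a column of $\{1,\dots,k\}^2$. For each of them, move every point by $1/2$ along its row or column. A region has at most four endpoints on that line, so it separates at most four points from their images. Hence $W\le4/k$.

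For a grid point $x$, no point of $S$ lies on both the horizontal and the vertical line through $x$. The masses that $\pi_x$ gives to these two lines thus add up to at most one. Averaging over $x$, one of the $2k$ targets keeps at most half of its mass on its own line. A long segment of that line is a box of target mass one and reweighted mass at most $1/2$. ∎

## 7 Conclusion

We characterized the hypothesis sets of finite VC-dimension for which reweighting makes the 0-1 discrepancy small whenever realizable adaptation is possible. The criterion involves only pairs of regions, and when it holds the dependence is polynomial. For boxes, and for polyhedra and decision trees with sufficiently many facets or splits, the exponent is exactly the reciprocal of the dimension.

We have not determined the best exponent as a function of $d$: our results place it between $1/(4d^2)$ and $O(1/d)$. The constant produced by the general proof is also very large. Finally, we leave open a description of the hypothesis sets for which $D=u$ holds exactly.
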